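# The Łojasiewicz inequality for averages of subanalytic functions: a sharp loss of $n-1$ logarithms, with applications to subgradient dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte, Daniilidis, and Lewis extended the Łojasiewicz gradient inequality to nonsmooth subanalytic functions. We determine how much of their theory remains true for averages $f(x)=\int_Y g(x,y)\,dy$, where $g$ is continuous and subanalytic and $Y$ is compact and subanalytic. For every $n\ge2$ we construct such an average on $\mathbb R^n$, of any prescribed finite smoothness, that has no Łojasiewicz exponent at a minimizer. An open set of its gradient trajectories converges at the exact rate $1/\log_{n-1}t$, where $\log_{n-1}$ is the logarithm iterated $n-1$ times. Conversely, every such average on $\mathbb R^n$ locally satisfies a subgradient inequality with desingularizing function $(\log_{n-1}(1/s))^{-\alpha}$ for some $\alpha>0$. The number of logarithms is therefore optimal. Local Hölder error bounds survive averaging, and so does the Łojasiewicz inequality for convex averages and at strict local minimizers.

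**Key words.** Łojasiewicz inequality, subanalytic function, parametric integral, error bound, subgradient dynamical system, rate of convergence

**AMS subject classifications.** Primary, 26D10; Secondary, 32B20, 03C64, 49J52, 90C15

## 1. Introduction.

Let $f$ be real-analytic near $a\in\mathbb R^n$, and put $m_f=\|\nabla f\|$. The gradient inequality of Łojasiewicz [22] provides $\theta\in[0,1)$ and $c>0$ such that

$$|f(x)-f(a)|^\theta\le c\,m_f(x)\tag{1}$$

for all $x$ near $a$ with $f(x)\neq f(a)$. Bolte, Daniilidis, and Lewis showed that (1) persists, with $m_f(x)$ the least norm of a subgradient, for subanalytic functions that are either continuous on a closed domain [1, Theorem 3.1] or lower semicontinuous and convex [1, Theorem 3.3]. For convex or lower-$C^2$ subanalytic functions, they deduced that bounded subgradient trajectories converge at least as fast as a negative power of time [1, Theorem 4.7].

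One of their examples is the maximum of $g(x,y)$ over $y$ in a compact subanalytic set $Y$ [1, Example 4.4]. We replace the maximum by an integral:

$$f(x)=\int_Y g(x,y)\,dy,\qquad g\text{ continuous and subanalytic}.\tag{2}$$

This is the form of an expected loss in stochastic optimization. Finite averages of the functions $g(\cdot,y)$ are covered by [1]. So are certain integrals that happen to be semialgebraic, such as the neural network risks of [14].

In general (2) is not subanalytic. It is, however, definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [20, 7, 6], a fact used in optimization by Bolte, Le, and Pauwels [4]. By [18, 2], it therefore has a *desingularizing function* at each point $a$. This is a continuous function $\varphi$ on some interval $[0,s_0)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,s_0)$, such that

$$\varphi'(|f(x)-f(a)|)\,m_f(x)\ge1\tag{3}$$

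for all $x$ near $a$ with $0<|f(x)-f(a)|<s_0$. Inequality (1) is the case in which $\varphi$ is a multiple of a power. Definability alone gives only $\varphi(s)=1/\log_k(1/s)$, with $k$ depending on $f$. Here $\log_k$ and $\exp_k$ denote $k$-fold iterates, and $\log_0t=\exp_0t=t$.

Powers do not suffice. The function

$$f(x_1,x_2)=x_1^8+x_1^6\,(1+x_2^2\log|x_1|)^2$$

has the form (2). It has an attracting valley close to the curve $x_1=\exp(-1/x_2^2)$, and the floor of this valley is flat to infinite order at the origin. Our results describe this loss exactly.

- For every $n\ge2$ and $p\ge1$, there is an average on $\mathbb R^n$, of any prescribed finite smoothness, whose desingularizing functions at a minimizer are all at least of order $(\log_{n-1}(1/s))^{-1/p}$ (Theorem 3.1).
- Every average (2) on $\mathbb R^n$ satisfies (3) at each point with $\varphi(s)=(\log_{n-1}(1/s))^{-\alpha}$ for some $\alpha>0$, whatever the dimension of $Y$ (Theorem 3.4).
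- Systems of inequalities between such averages have Hölder error bounds on compact subanalytic sets (Theorem 3.7). Moreover, (1) holds at strict local minimizers and for convex averages (Corollary 3.8 and Theorem 3.9). The integrand need not be convex.

Thus the two main inequalities of [1] behave differently under averaging: the convex one survives and the continuous one does not. Section 4 gives the corresponding optimal rates for trajectories of lower-$C^2$ averages.

Inequalities involving iterated exponentials were obtained by Loi [21] for $\mathbb R_{\exp}$, and by Gabrielov [15] for Pfaffian functions, where the number of iterations is governed by the length of a Pfaffian chain. It is also known that logarithms in several variables can conceal exponential growth [16], and that convexity alone does not imply (3) [3]. We know of no earlier determination of the loss for averages.

Our upper bound uses Kurdyka's reduction to curves [18], a rank count in the spirit of Wilkie [25], and Rosenlicht's argument with logarithmic derivatives [24]. The error bounds use truncation of logarithmic-exponential series, a tool taken from [10].

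## 2. Preliminaries.

As in [1], $\hat\partial f$ and $\partial f$ are the Fréchet and limiting subdifferentials, $m_f(x)=\inf\{\|x^*\|:x^*\in\partial f(x)\}$, and $d_S$ is the distance to $S$. We write $A\asymp B$ if $A/B$ stays between two positive constants. For globally subanalytic sets and o-minimality, see [1, 13].

### 2.1. Averages and constructible functions.

**Definition 2.1.** (i) A real function $F$ on a globally subanalytic set $A$ is *constructible* if

$$F=P(u_1,\dots,u_l,\log u_1,\dots,\log u_l),\tag{4}$$

where $P$ is a polynomial and the $u_i:A\to(0,\infty)$ are globally subanalytic.

(ii) A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *locally constructible* if, for every closed ball $B$, the set $B\cap\operatorname{dom}f$ is globally subanalytic and $f$ is constructible on it.

(iii) A *subanalytic average* is a function given by (2) on a closed subanalytic set $C\subset\mathbb R^n$ and equal to $+\infty$ elsewhere. Here $Y\subset\mathbb R^m$ is compact and subanalytic, and $g:C\times Y\to\mathbb R$ is continuous and subanalytic.

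**Theorem 2.2** (integration [20, 7]; see also [6]). *Let $g:A\times\mathbb R^m\to\mathbb R$ be globally subanalytic. The set of $x\in A$ for which $g(x,\cdot)$ is integrable is globally subanalytic, and $x\mapsto\int g(x,y)\,dy$ is constructible on it.*

Hence subanalytic averages are locally constructible. They are also Hölder continuous on bounded subsets of their domains, because a continuous subanalytic function on a compact set is Hölder continuous.

### 2.2. Definable germs and truncation.

From now on, *definable* means definable in $\mathbb R_{\mathrm{an,exp}}$. This structure is o-minimal [12, 9], so cell decomposition and definable choice are available. A definable function of $s$ is $C^1$ and monotone for small $s>0$, and has a limit in $[-\infty,+\infty]$ at $0$. We need three further results.

- *Exponential bound* [12]. Every definable real function of $s$ is at most $\exp_j(1/s)$ for some $j$ and all small $s>0$.
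- *Valuation inequality* ([8, section 5]; see also [25]). Let a definable curve $\Gamma$ lie in a globally subanalytic set of dimension $d$. If $h_0,\dots,h_d$ are globally subanalytic and positive along $\Gamma$, then some product $\prod h_i(\Gamma(s))^{q_i}$, with integers $q_i$ not all zero, has a finite positive limit as $s\downarrow0$.
- *Uniform asymptotics* [23, Proposition 5.2]. If $H(e,\varepsilon)$ is globally subanalytic, there is a finite set of rationals $q$ such that, for every $e$, the function $H(e,\cdot)$ either vanishes for small $\varepsilon>0$ or is asymptotic to a nonzero multiple of one of the powers $\varepsilon^q$.

Apply the last result a second time, to the relative error. We obtain a rational $\eta>0$ and globally subanalytic functions $c(e)$ and $\varepsilon_0(e)>0$ such that, for every $e$ and one of finitely many $q$,

$$|H(e,\varepsilon)-c(e)\varepsilon^q|\le|c(e)|\,\varepsilon^{q+\eta}\qquad(0<\varepsilon<\varepsilon_0(e)).\tag{5}$$

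Let $\mathbb T$ be the ordered field of logarithmic-exponential series [10, 11]. It is an elementary extension of $\mathbb R_{\mathrm{an,exp}}$. Thus definable sets and functions extend to $\mathbb T$ and keep their first-order properties. We use the same symbols for the extensions.

An element of $\mathbb T$ is a formal series $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients. Its support is a reverse well-ordered subset of a divisible ordered group of monomials, and its sign is that of its leading coefficient. Truncations of elements of $\mathbb T$ belong to $\mathbb T$. Restricted analytic functions are evaluated by Taylor expansion. A positive element can be written as $c\,\mathfrak m(1+\xi)$, with $c>0$ real and $\xi$ infinitesimal. Its logarithm is $\log c+\log\mathfrak m+\log(1+\xi)$, and every monomial occurring in $\log\mathfrak m$ exceeds $1$.

Fix an infinitesimal monomial $\tau$. Call $z\in\mathbb T$ *flat* if $|z|\le\tau^\nu$ for all $\nu\in\mathbb N$. Let $\Delta$ be the group of monomials lying between $\tau^\nu$ and $\tau^{-\nu}$ for some $\nu\in\mathbb N$. Let $\mathbb E$ consist of the elements of $\mathbb T$ supported in $\Delta$.

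**Lemma 2.3.** (i) *$\mathbb E$ is a subfield containing $\mathbb R$ and $\tau$. It is closed under globally subanalytic functions and under logarithms of positive elements.*

(ii) *The only flat element of $\mathbb E$ is $0$.*

(iii) *Let $K\subset\mathbb R^n$ be compact and subanalytic. For each $z\in\mathbb T^n$ in $K$ there is $\bar z\in\mathbb E^n$ in $K$ such that $\|z-\bar z\|$ is flat.*

*Proof.* Sums, products, and Taylor expansions keep supports inside $\Delta$. The factorization $c\,\mathfrak m(1+\xi)$ shows that inverses and roots do too. By [9, Corollary 2.15], every globally subanalytic function is given piecewise by compositions of restricted analytic functions, field operations, and roots. So it preserves $\mathbb E$.

If $\mathfrak m\in\Delta$, then $|\log\mathfrak m|\le\nu\log(1/\tau)$ for some $\nu$. The monomials of $\log\mathfrak m$ therefore lie between $1$ and $1/\tau$. This proves (i).

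A nonzero element of $\mathbb E$ has its leading monomial in $\Delta$, which gives (ii).

For (iii), the coordinates of $z$ involve only monomials at most $1$. Delete those outside $\Delta$ to obtain $\bar z$. The deleted part is flat. Hence $d_K(\bar z)$ is a flat element of $\mathbb E$, and so it vanishes. $\square$

**Lemma 2.4.** *Let $K\subset\mathbb R^n$ be compact and subanalytic. Let $h:K\to[0,+\infty]$ be definable and lower semicontinuous, with zero set $S\ne\emptyset$. If there are no $C>0$ and $\nu\ge1$ such that $d_S^\nu\le Ch$ on $K$, then some $z\in\mathbb T^n$ in $K$ has $d_S(z)\ge\tau$ and $h(z)$ flat.*

*Proof.* For $r>0$, the definable function $\mu(r)=\inf\{h(x):x\in K,\ d_S(x)\ge r\}$ is positive and nondecreasing. The infimum is attained when finite. If $\mu(r)\ge r^\nu$ for all small $r$, then $d_S^\nu\le Ch$ for some $C$. So, by o-minimality, for each $\nu$ we have $\mu(r)<r^\nu$ for all small $r$. Thus $\mu(\tau)$ is flat. Take a point $z$ attaining it. $\square$

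## 3. Main results.

### 3.1. Averages without a Łojasiewicz exponent.

Fix integers $n\ge2$, $p\ge1$, $k\ge0$, and $N\ge2k+3$. Define

$$f(x)=x_1^{2N+2}+\sum_{i=1}^{n-1}x_i^{2N}\bigl(1+x_{i+1}^p\log|x_i|\bigr)^2,\tag{6}$$

where the $i$th summand is $0$ if $x_i=0$. This function is nonnegative and of class $C^{2N-1}$.

**Theorem 3.1.** (i) *The function* (6) *is the average over $[0,1]^2$ of a semialgebraic integrand of class $C^k$. Its set of minimizers has dimension one and contains $0$.*

(ii) *For every desingularizing function $\varphi$ of $f$ at $0$, there is $c>0$ such that*

$$\varphi(s)\ge c\,\bigl(\log_{n-1}(1/s)\bigr)^{-1/p}\quad\text{for all small }s>0.$$

*In particular,* (1) *fails at $0$ for every $\theta<1$.*

We first locate the valley. Write $f=W+R$, where

$$W=x_1^{2N+2},\qquad R=\sum_{i<n}r_i^2,\qquad r_i=x_i^Ne_i,\qquad e_i=1+x_{i+1}^p\log|x_i|.$$

For $\beta>0$ put

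$$\Omega=\{x\in(0,\infty)^n:\ R(x)<W(x),\ f(x)<\beta\}.$$

This set is open. It contains the points with $x_n>0$ small and $x_i=\exp(-x_{i+1}^{-p})$ for $i<n$, so $0\in\operatorname{cl}\Omega$.

**Lemma 3.2.** *If $\beta$ is small enough, the following hold.*

(a) *$\|x\|\asymp(\log_{n-1}(1/f(x)))^{-1/p}$ on $\Omega$.*

(b) *$\|\nabla f\|\ge f^{\kappa}$ on $\Omega$, where $\kappa=2N+n+1$.*

(c) *Every solution of $\dot x=-\nabla f(x)$ starting in $\Omega$ remains in $\Omega$ and tends to $0$.*

*Proof.* We work on the larger set $\Omega'=\{x\in(0,\infty)^n:R\le W\le\beta\}$, on which we may assume $x_1\le1/2$. We claim that, for $i<n$,

$$|e_i|\le x_1,\qquad \tfrac12\le x_{i+1}^p\log(1/x_i)\le\tfrac32,\qquad x_i\le x_{i+1}.\tag{7}$$

Suppose inductively that $x_i\ge x_1$. Then $|e_i|\le\sqrt W/x_i^N\le x_1$. This gives the second assertion, and in particular $x_i<1$. Since $2x_i\log(1/x_i)<1$, it also gives $x_{i+1}^p\ge x_i\ge x_i^p$. This proves (7).

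By (7), all coordinates tend to $0$ when $x_1$ does. Thus $\Omega'$ lies in an arbitrarily small ball once $\beta$ is small, and $\operatorname{cl}\Omega\subset\Omega'\cup\{0\}$.

Since $W\le f\le2W$, we have $\log(1/x_1)\asymp\log(1/f)$. Repeated use of (7) gives $x_{i+1}^{-p}\asymp\log_i(1/f)$. As $x_n$ is the largest coordinate, (a) follows.

The only nonzero partial derivatives of $r_i$ are given by

$$A_i:=\frac{\partial r_i}{\partial x_i}=x_i^{N-1}(x_{i+1}^p+Ne_i),\qquad B_i:=-\frac{\partial r_i}{\partial x_{i+1}}=p\,x_i^Nx_{i+1}^{p-1}\log\frac1{x_i}.$$

For small $\beta$, (7) yields $A_i\le x_i^{N-1}/2$, $B_i\ge x_i^N/2$, and

$$A_i-B_i\ge x_i^N\Bigl(\frac1{2x_i\log(1/x_i)}-N-p\log\frac1{x_i}\Bigr)\ge(2N+2)\sqrt n\,x_1^N.\tag{8}$$

Define $v\in\mathbb R^n$ by $v_1=1$ and $v_{i+1}=v_iA_i/B_i$. Then $\langle\nabla R,v\rangle=0$ and $\|v\|\le\sqrt n\,x_1^{1-n}$. Hence, for small $\beta$,

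$$\|\nabla f\|\ge\frac{\langle\nabla W,v\rangle}{\|v\|}\ge\frac{2N+2}{\sqrt n}\,x_1^{2N+n}\ge x_1^\kappa\ge f^\kappa.$$

This is (b).

Consider the square matrix $J=(\partial r_i/\partial x_j)_{i,j<n}$. Each row has diagonal entry $A_i$ and at most one other nonzero entry, $-B_i$. By (8),

$$\|Jw\|_\infty\ge(2N+2)\sqrt n\,x_1^N\|w\|_\infty\quad\text{for all }w.$$

So all singular values of $J$ are at least $(2N+2)x_1^N$. The first $n-1$ components of $\nabla R$ form the vector $2J^{T}r$. At a point of $\Omega'$ where $R=W$, we therefore have

$$\|\nabla R\|\ge2(2N+2)x_1^N\sqrt W=2\|\nabla W\|.$$

Along the flow, at such a point,

$$\frac d{dt}(R-W)=\|\nabla W\|^2-\|\nabla R\|^2<0.\tag{9}$$

A trajectory starting in $\Omega$ cannot reach the equilibrium $0$ in finite time, and $f$ decreases along it. A first exit from $\Omega$ would thus occur at a point of $\Omega'$ with $R=W$, contradicting (9). Finally, (b) forces $f(x(t))\to0$, and (a) gives $x(t)\to0$. $\square$

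*Proof of Theorem 3.1.* On $\mathbb R\times[0,1]$ set

$$Q(u,y)=\frac{u^N(u^2-1)}{2\,(y+(1-y)u^2)},\qquad Q(0,0)=0.$$

The denominator vanishes only at $(0,0)$, and it is at least $2u^2$ when $|u|\le1$. Near $(0,0)$, the derivatives of order at most $k$ are therefore $O(|u|^{N-2-2k})$. Hence $Q$ is $C^k$. Direct integration gives $\int_0^1Q(u,y)\,dy=u^N\log|u|$. So $f$ is the average of

$$g(x,y)=x_1^{2N+2}+\sum_{i<n}\bigl(x_i^N+x_{i+1}^pQ(x_i,y_1)\bigr)\bigl(x_i^N+x_{i+1}^pQ(x_i,y_2)\bigr).$$

The zero set of $f$ contains the $x_n$-axis. For a given $x_{i+1}$, the equation $r_i=0$ has at most three solutions $x_i$. Each value of $x_n$ thus corresponds to finitely many zeros, which proves (i).

For (ii), take a trajectory in $\Omega$. For large $t$, inequality (3) gives $\frac d{dt}\varphi(f(x(t)))\le-\|\dot x(t)\|$. Integrating to infinity, we get $\|x(t)\|\le\varphi(f(x(t)))$. Since $f(x(t))$ takes every small positive value, Lemma 3.2(a) completes the proof. $\square$

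**Remark 3.3.** On $[-1,1]^n$, the integrand can instead be chosen piecewise polynomial. A product of $j$ independent uniform variables on $[0,1]$ has density $(-\log w)^{j-1}/(j-1)!$. So for $0<u\le1$ and $j=1,2,3$, the integral

$$\int_{[0,1]^3}\max(u-y_1\cdots y_j,0)^{N-1}\,dy$$

equals $u^N$ times a polynomial of degree exactly $j-1$ in $\log u$. With $u=x_i^2$, linear combinations of these integrals give $x_i^{2N}\log|x_i|$ and $x_i^{2N}\log^2|x_i|$.

The example cannot be made $C^\infty$, because a constructible function that is $C^\infty$ on an open set is analytic there [17]. By Corollary 3.8 below, its minimizer cannot be made isolated either.

### 3.2. The gradient inequality for continuous constructible functions.

**Theorem 3.4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be locally constructible, with closed domain, and continuous on its domain. For every $a\in\operatorname{dom}f$ there is $\alpha>0$ such that*

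$$\varphi(s)=\bigl(\log_{n-1}(1/s)\bigr)^{-\alpha}$$

*is a desingularizing function of $f$ at $a$.*

For $n=1$ this is (1). For $n\ge2$, Theorem 3.1 shows that $n-1$ cannot be lowered, and that $\alpha$ has no positive lower bound depending only on $n$.

Assume $f(a)=0$, and fix a closed ball $B$ centered at $a$. Write $f$ in the form (4) on $B\cap\operatorname{dom}f$. Partition this set into finitely many globally subanalytic $C^1$ cells on which all the $u_i$ are $C^1$.

A *branch* is a function $F=\pm f|_M$, with $M$ one of these cells, that takes all small positive values. Let $\nabla F$ be its gradient along $M$, and put

$$\psi(s)=\inf\{\|\nabla F(x)\|:x\in M,\ F(x)=s\}.$$

A *low curve* of the branch is a definable curve $\gamma$ in $M$ such that $F(\gamma(s))=s$ and $\|\nabla F(\gamma(s))\|\le\psi(s)+s$ for small $s>0$. Low curves exist by definable choice, and each has a limit $\gamma(0^+)$. The next lemma is a version of Kurdyka's argument [18].

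**Lemma 3.5.** *Let $\varphi$ be definable, with $\varphi(0^+)=0$ and $\varphi'>0$. If every branch has a low curve with $\|\gamma(s)-\gamma(0^+)\|=o(\varphi(s))$, then $\varphi$ desingularizes $f$ at $a$.*

*Proof.* Each ratio $\gamma_i'/\varphi'$ has a limit, which is $0$ by l'Hôpital's rule. Also,

$$1=\langle\nabla F(\gamma),\gamma'\rangle\le(\psi+s)\|\gamma'\|,$$

so $(\psi+s)\varphi'\to+\infty$. The limit of $s\varphi'(s)$ is $0$, because $\varphi'$ is integrable. Hence $\psi\varphi'\ge1$ for small $s$.

By o-minimality, every point of $B$ at which $|f|$ is positive and small enough belongs to a branch. At such a point, the tangential component of any Fréchet subgradient is $\pm\nabla F$. This proves (3) for Fréchet subgradients. Passing to the limit gives it for limiting subgradients in the interior of $B$. $\square$

Theorem 3.4 follows from this lemma and the next proposition, on taking $\alpha$ smaller than the finitely many numbers $1/\nu$ that occur.

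**Proposition 3.6.** *Every branch has a low curve such that, for some $\nu>0$ and all small $s$,*

$$\|\gamma(s)-\gamma(0^+)\|\le\bigl(\log_{n-1}(1/s)\bigr)^{-1/\nu}.$$

*Proof.* We choose an extremal low curve. Extremality will confine this curve, together with its logarithms, to a subanalytic set of small dimension. The valuation inequality will then limit the number of growth scales along it.

*Step 1: choice of the curve.* Let $\delta$ be the distance to the nonempty closed set $\operatorname{cl}M\setminus M$. By the exponential bound, there is $j$ such that a given low curve lies, for small $s$, in the compact set

$$M_s=\{x\in M:\ F(x)=s,\ \delta(x)\exp_j(1/s)\ge1\}.$$

Put $G=\|\nabla F\|^2$. Let $\gamma(s)$ be the point of $M_s$ that minimizes $(G(x),x_1,\dots,x_n)$ lexicographically. Then $\gamma$ is a low curve. Let $b=\gamma(0^+)$. Since $\gamma$ is injective, $\gamma(s)\ne b$ for small $s$.

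Add $\|x-b\|$ to the list $u=(u_1,\dots,u_l)$ in (4). On $M\setminus\{b\}$ we have

$$F(x)=\tilde F(x,\log u(x)),\qquad G(x)=\tilde G(x,\log u(x)),$$

with $\tilde F$ and $\tilde G$ globally subanalytic. In the space with coordinates $(x,L,z)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^{j+1}$, consider the definable curve

$$\Gamma(s)=\bigl(\gamma(s),\ \log u(\gamma(s)),\ z_0(s),\dots,z_j(s)\bigr),\qquad z_i(s)=\exp_i(1/s).$$

Let $Z$ be a globally subanalytic set of least dimension $d$ containing $\Gamma(s)$ for all small $s$. In any finite globally subanalytic partition of $Z$, the curve eventually stays in one piece, and that piece has dimension $d$. We may thus take $Z$ to be a $C^1$ manifold. The same observation gives the following principle.

> After replacing $Z$ by a relatively open globally subanalytic subset that still contains the germ of $\Gamma$, any given globally subanalytic function is $C^1$ on $Z$, and any given globally subanalytic condition satisfied along $\Gamma$ holds throughout $Z$.

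We call this *shrinking* $Z$. It does not change tangent spaces. After shrinking, the $u_i$ and $\tilde G$ are $C^1$ on $Z$, and on $Z$ we have

$$x\in M\setminus\{b\},\qquad z_0\tilde F(x,L)=1,\qquad z_j\delta(x)\ge1.\tag{10}$$

Put $w_i=L_i-\log u_i(x)$, and consider the map $\Phi=(w,z)$ on $Z$. It need not be subanalytic. Its differential is, however, because $dw_i=dL_i-du_i/u_i$. After shrinking, $\Phi$ has constant rank.

*Step 2: the rank of $\Phi$ is at most $n+j+1$.* Let $\Lambda\subset\mathbb Q^l$ be the subspace of those $q$ for which $\prod u_i(\gamma(s))^{q_i}$ has a finite positive limit. The valuation inequality, applied to $\gamma$ in $\mathbb R^n$, shows that $\Lambda$ has codimension at most $n$.

For $q\in\Lambda$, this product stays in a compact interval of $(0,\infty)$, where the logarithm is globally subanalytic. After shrinking, the identity $\sum q_iL_i=\log\prod u_i^{q_i}$ therefore holds on $Z$. Doing this for a basis of $\Lambda$, we find that $w$ takes its values in $\Lambda^\perp$, a space of dimension at most $n$.

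*Step 3: $\Phi$ is an immersion.* Let $Z_s$ be the connected component through $\Gamma(s)$ of a fiber of $\Phi$. It is a manifold with tangent spaces $\ker d\Phi$. On $Z_s$ we have $w=0$ and $z=z(s)$. By (10), its points satisfy $x\in M_s$ and $\tilde G=G(x)$.

Thus $\Gamma(s)$ minimizes $\tilde G$ on $Z_s$, and $d\tilde G$ vanishes on $\ker d\Phi$ at $\Gamma(s)$. This is a globally subanalytic condition, so after shrinking it holds on all of $Z$. Then $\tilde G$ is constant on each of the new sets $Z_s$.

By the lexicographic choice, $\Gamma(s)$ now minimizes $x_1$ on $Z_s$. Repeating the argument for $x_1,\dots,x_n$ in turn, we obtain $dx=0$ on $\ker d\Phi$. On this kernel $dw=0$ and $dz=0$, so $dL=0$ as well. Hence $\ker d\Phi=0$, and

$$d\le n+j+1.\tag{11}$$

*Step 4: a field closed under differentiation.* By Step 3, $\Gamma'(s)$ is the only tangent vector $v$ to $Z$ at $\Gamma(s)$ such that

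$$dw(v)=0,\qquad dz_i(v)=-z_0^2z_1\cdots z_i\quad(0\le i\le j).$$

It is therefore a globally subanalytic function of $\Gamma(s)$. Let $\mathcal K$ be the field of germs $h\circ\Gamma$ with $h$ globally subanalytic. By shrinking and the chain rule, $\mathcal K$ is closed under $d/ds$. It contains $z_0,\dots,z_j$, the germ $X=1/\|\gamma-b\|$, and $\log X$.

For germs tending to $+\infty$, write $U\gg V$ if $\log V=o(\log U)$. A nontrivial product of integer powers of the members of a $\gg$-chain tends to $0$ or $+\infty$. By the valuation inequality and (11), such a chain in $\mathcal K$ has at most $n+j+1$ members.

*Step 5: counting scales.* Put $h_0=z_0=1/s$. As long as $h_i$ is not bounded by a power of $X$, define

$$h_{i+1}=\frac{d\log h_i}{d\log X}\in\mathcal K.$$

In that case $h_i\gg X$. By l'Hôpital's rule, $h_{i+1}$ increases to $+\infty$ as $s\downarrow0$. Integration gives

$$\log h_i\le2h_{i+1}\log X.\tag{12}$$

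Moreover, $h_i\gg h_{i+1}$. Otherwise $h_{i+1}\ge h_i^\epsilon$ eventually, for some $\epsilon>0$. Then $d(h_i^{-\epsilon})/d\log X\le-\epsilon$, which is impossible for a positive function.

If $h_0,\dots,h_{m-1}$ all exceed every power of $X$, with $m\ge1$, then

$$z_j\gg\dots\gg z_1\gg h_0\gg\dots\gg h_{m-1}\gg X\gg\log X$$

is a chain with $j+m+2$ members. Hence $m\le n-1$. The construction therefore stops at some $m\le n-1$, with $h_m\le X^{\nu_0}$ for some $\nu_0\ge1$. Applying (12) backward gives $1/s\le\exp_{n-1}(X^{\nu_0+n})$ for small $s$, as required. $\square$

### 3.3. Error bounds and the Łojasiewicz inequality for convex constructible functions.

The other classical inequality of Łojasiewicz compares a function with the distance to its zero set. It survives averaging.

**Theorem 3.7.** *Let $F_1,\dots,F_m$ be Hölder continuous constructible functions on a compact subanalytic set $K\subset\mathbb R^n$. Suppose that $S=\{x\in K:F_i(x)\le0\text{ for all }i\}$ is nonempty. Then there are $C>0$ and $\nu\ge1$ such that*

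$$d_S(x)^\nu\le C\max\{0,F_1(x),\dots,F_m(x)\}\quad\text{for all }x\in K.$$

*Proof.* Let $h$ be the maximum on the right. If the assertion fails, take $z$ from Lemma 2.4 and $\bar z$ from Lemma 2.3(iii). By Hölder continuity, $h(\bar z)$ is flat. It also belongs to $\mathbb E$, so it is zero. Thus $\bar z\in S$, and $d_S(z)\le\|z-\bar z\|$ is flat. This contradicts $d_S(z)\ge\tau$. $\square$

**Corollary 3.8.** *Let $f$ be locally constructible and locally Hölder continuous on its closed domain. Then* (1) *holds, for some $\theta<1$, at every strict local minimizer $a$.*

*Proof.* On a small ball, Theorem 3.7 gives $\|x-a\|^\nu\le C(f(x)-f(a))$. Apply Lemma 3.5 on that ball with $\varphi(s)=s^\alpha$ and $0<\alpha<1/\nu$. $\square$

As in [1], convexity makes continuity unnecessary.

**Theorem 3.9.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, convex, and locally constructible, with a nonempty set $S$ of minimizers. For every bounded set $K$ there are $\theta\in[0,1)$ and $c>0$ such that*

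$$(f(x)-\min f)^\theta\le c\,m_f(x)\quad\text{for all }x\in K\cap\operatorname{dom}f\setminus S.$$

*Proof.* Assume $\min f=0$. It suffices to prove $d_S^\nu\le Cf$ on $K$. Indeed, convexity gives $f(x)\le\|x^*\|\,d_S(x)$ for $x^*\in\partial f(x)$, and we can then take $\theta=1-1/\nu$, as in [1, Remark 3.5].

To prove this growth estimate, we may set $f=+\infty$ outside a closed ball that contains $K$ and meets $S$, since this can only increase $d_S$. So assume that $\operatorname{dom}f$ is bounded and that $f$ has the form (4) on it.

Suppose that the estimate fails. Apply Lemmas 2.4 and 2.3(iii) to $\operatorname{cl}\operatorname{dom}f$. We obtain points $z$ and $\bar z\in\mathbb E^n$ of this set such that $d_S(z)\ge\tau$, while $f(z)$ and $\|z-\bar z\|$ are flat.

Choose a real point $b$ in the relative interior of $\operatorname{dom}f$. There is a real $C_0$ such that $f\le C_0$ near $b$ in the affine hull of the domain. For $\varepsilon\in\mathbb T$ with $0<\varepsilon<1$, the point $z_\varepsilon=(1-\varepsilon)\bar z+\varepsilon b$ lies in $\operatorname{dom}f$. We also have

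$$z_\varepsilon=(1-\varepsilon)z+\varepsilon b',\qquad b'=b+\frac{1-\varepsilon}{\varepsilon}(\bar z-z).$$

If $\varepsilon=\tau^m$ with $m$ a positive integer, then $\|b'-b\|$ is flat, so $f(b')\le C_0$. By convexity,

$$0\le f(z_\varepsilon)\le(C_0+1)\varepsilon\qquad(\varepsilon=\tau^m).\tag{13}$$

Next apply (5) to the functions $u_i(z_\varepsilon)$. Their parameters lie in $\mathbb E$, and hence so do the resulting coefficients and thresholds. For $\varepsilon$ below some positive element of $\mathbb E$,

$$u_i(z_\varepsilon)=k_i\,\varepsilon^{\lambda_i}U_i(\varepsilon),\qquad 0<k_i\in\mathbb E,\quad\lambda_i\in\mathbb Q,\quad\tfrac12\le U_i\le2.$$

The logarithm is globally subanalytic on $[\frac12,2]$, and $\log k_i\in\mathbb E$. Consequently $f(z_\varepsilon)$ is a polynomial in $\log\varepsilon$ whose coefficients are globally subanalytic functions of $\varepsilon$ and of parameters in $\mathbb E$. Applying (5) to these coefficients gives a finite sum

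$$f(z_\varepsilon)=\sum_{j\in I}c_j\,\varepsilon^{q_j}\bigl(1+\xi_j(\varepsilon)\bigr)(\log\varepsilon)^j,\qquad|\xi_j(\varepsilon)|\le\varepsilon^\eta.\tag{14}$$

Here $c_j\in\mathbb E\setminus\{0\}$, and $q_j$ and $\eta>0$ are rational. The formula holds for all $\varepsilon\in\mathbb T$ with $0<\varepsilon<\varepsilon_0$, where $\varepsilon_0\in\mathbb E$.

If $I$ is empty or all $q_j$ are positive, then $f(z_\varepsilon)\to0$ as $\varepsilon\to0$ in $\mathbb T$. Lower semicontinuity gives $f(\bar z)=0$. Then $d_S(z)$ is flat, a contradiction.

Otherwise $q=\min q_j\le0$. Consider the nonzero polynomial

$$A(T)=\sum_{q_j=q}c_j(\log\tau)^j\,T^j\in\mathbb E[T].$$

For large integers $m$ we have $\tau^m<\varepsilon_0$. Put $\varepsilon=\tau^m$ in (14), multiply by $\varepsilon^{-q}\le1$, and use (13). Each $|c_j|$ is bounded by a power of $1/\tau$, so we obtain

$$|A(m)|\le\tau^{\eta'm-m_0},$$

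with real constants $\eta'>0$ and $m_0$ independent of $m$.

By interpolation, the coefficients of $A$ are real linear combinations of $A(m),\dots,A(m+\deg A)$. They are thus at most $\tau^{\eta'm-m_0-1}$ in absolute value, for every large $m$. So they are flat, and they vanish by Lemma 2.3(ii). This contradicts $A\ne0$. $\square$

**Remark 3.10.** Theorem 3.9 does not extend to maxima of two locally constructible functions. The following example is adapted from the analysis of the exponential cone in [19]. Let $f$ be the lower semicontinuous hull of the convex function

$$x_3+\max\{0,\ x_1+x_2\log(x_2/x_3)\}\qquad(x_2,x_3>0).$$

Its minimizers form the set $\{x_1\le0,\ x_2=x_3=0\}$. The point $(-1,t,te^{-1/t})$ is at distance at least $t$ from this set, and $f$ equals $te^{-1/t}$ there. Power growth fails, and hence so does (1), by [5, Theorem 5].

## 4. Applications to dynamical systems.

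Consider absolutely continuous solutions of

$$\dot x(t)\in-\partial f(x(t))\quad\text{for almost every }t\ge0.\tag{15}$$

Let $f$ be lower-$C^2$ on $\mathbb R^n$ and bounded from below. Then solutions exist for all $t\ge0$ and are unique. By [1, Corollaries 4.1 and 4.2], they satisfy almost everywhere

$$\|\dot x\|=m_f(x),\qquad (f\circ x)'=-m_f(x)^2.\tag{16}$$

In the next theorem, finite length already follows from definability [18, 2]. The new assertion is the rate.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally constructible, lower-$C^2$, and bounded from below. Every bounded solution of* (15) *has finite length and converges to a critical point $a$. There are $C,\alpha>0$ such that*

$$\|x(t)-a\|\le C\,(\log_{n-1}t)^{-\alpha}\quad\text{for all large }t.$$

*Proof.* We follow the trapping argument of [1, Theorem 4.5]. Let $a$ be a cluster point. The function $h(t)=f(x(t))-f(a)$ decreases to $0$. If it reaches $0$, the trajectory stops at a critical point by (16). So assume $h>0$.

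Take $\varphi$ from Theorem 3.4, valid on a ball $B(a,\rho)$. For large $t$, as long as $x(t)$ lies in this ball, (3) and (16) give $(\varphi\circ h)'\le-\|\dot x\|$. Choose a large $t_0$ with $\|x(t_0)-a\|+\varphi(h(t_0))<\rho$. The trajectory cannot leave the ball after $t_0$. It therefore has finite length and satisfies

$$\|x(t)-a\|\le\varphi(h(t))\qquad(t\ge t_0).$$

Since $m_f(x(\cdot))^2$ is integrable and $\partial f$ has a closed graph, $a$ is critical.

For small $s$ we have $s\varphi'(s)\le1$. Hence $m_f(x(t))\ge h(t)$ and $h'\le-h^2$ eventually. So $h(t)\le2/t$ for large $t$, and the estimate follows. $\square$

If $a$ is a strict local minimizer, Corollary 3.8 restores the three regimes of [1, Theorem 4.7]: polynomial, exponential, or finite-time convergence. By [1, Remark 4.8], the same is true for the convex functions of Theorem 3.9. In general, however, Theorem 4.1 is optimal.

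**Theorem 4.2.** *Let $n\ge2$, let $f$ be the average* (6), *and let $\Omega$ be the nonempty open set of Lemma 3.2. Every gradient trajectory starting in $\Omega$ converges to the minimizer $0$, and*

$$\|x(t)\|\asymp(\log_{n-1}t)^{-1/p}\quad\text{as }t\to+\infty.$$

*Proof.* By Lemma 3.2, the trajectory stays in $\Omega$ and satisfies $(f\circ x)'\le-(f\circ x)^{2\kappa}$. Hence $f(x(t))\le Ct^{-1/(2\kappa-1)}$.

On the other hand, (6) gives

$$|\partial f/\partial x_1|\le Cx_1^{2N-1}\log^2x_1\le C'x_1^2\quad\text{on }\Omega.$$

Thus $1/x_1(t)$ grows at most linearly, and $f(x(t))\ge x_1(t)^{2N+2}\ge c\,t^{-2N-2}$ for large $t$. The two bounds give $\log(1/f(x(t)))\asymp\log t$, and Lemma 3.2(a) completes the proof. $\square$

**Remark 4.3.** Take $k\ge2$ in Theorem 3.1. Every finite average of the functions $g(\cdot,y)$ is then semialgebraic and $C^2$. Each of its bounded gradient trajectories comes within $\varepsilon$ of its limit in a time polynomial in $1/\varepsilon$. For the integral, the trajectories of Theorem 4.2 need time at least $\exp_{n-1}(c\,\varepsilon^{-p})$, although their objective values converge at a polynomial rate.
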